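# Unit Selection from Certified Benefit: How Much of a Provable Benefit Can Be Collected, and at What Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Data can prove that a profitable selection of units exists without showing which units it contains. We determine how much of such a certified benefit can be collected in the worst case, and how many records this takes. We allow finitely many unit types, countably many segments, a known sampling design, and any closed causal assumption imposed separately within each segment. The answer is governed by a number $\Gamma$, defined by a finite-dimensional problem. Every valid confidence bound based on $n$ records yields a selection rule, based on $O(n^3)$ records, whose expected benefit falls short of the bound's median by at most $\Gamma$ plus any fixed tolerance. A loss below $\Gamma$ cannot be guaranteed with any number of records. The exponent 3 is optimal over all assumptions. It drops to 2 when the tight bound on the benefit function is continuous, and 2 is optimal for small losses in every nontrivial problem. For causal diagrams with one hidden parent per variable, a binary treatment and a binary childless outcome, a graphical test decides between $\Gamma=0$ and the largest value the payoffs allow.

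## 1 Introduction

A company that considers a retention offer faces two questions. Is there a group of customers for whom the offer pays? If so, who is in that group? A health agency asks the same questions about a treatment that helps some patients and harms others. In both cases the value of selecting a unit depends on how it would respond with and without the treatment, and only one of these responses is ever recorded.

Li and Pearl [2019] expressed this value by a counterfactual benefit function and bounded it within each segment of the population. Later work added causal diagrams and nonbinary variables [Li and Pearl, 2022; 2024]. These results take the data distribution of every segment as known. The two questions then have a common answer, since the best guarantee comes from selecting the segments with a positive lower bound.

When the characteristics are detailed, most segments never appear in the data, and the two questions separate. An analyst may prove that a good selection exists from a few repeated profiles, or from the failure of an independence in the pooled data. It is not clear whether such a proof has any value to the decision maker.

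We answer this question for all valid statistical procedures and for every closed assumption imposed segment by segment. We identify the exact worst-case amount $\Gamma$ of certified benefit that cannot be collected. The rest can be collected, to any fixed accuracy, after cubing the sample size, and squaring suffices if the tight bound is continuous. Neither exponent can be lowered. The model of Li and Pearl [2019] has $\Gamma=0$. The back-door, front-door and instrumental variable diagrams have the largest possible $\Gamma$ when experimental and observational data are combined.

## 2 Preliminaries

We write $y_x$ for the event that the outcome would be $y$ under treatment $x$, and $a^+$ for $\max\{a,0\}$. For binary treatment and outcome, the benefit function of Li and Pearl [2019] in segment $z$ is

$$f(z)=\beta P(y_x,y'_{x'}|z)+\gamma P(y_x,y_{x'}|z)+\theta P(y'_x,y'_{x'}|z)+\delta P(y'_x,y_{x'}|z).$$

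The four terms correspond to compliers, always-takers, never-takers and defiers.

We use a more general form. Each unit has a **type** $t$ in a finite set $\mathcal T$, and selecting it pays $b(t)$. In the binary model, a type lists the unit's natural treatment and its two potential outcomes. For a distribution $q$ on $\mathcal T$, let $f(q)=\sum_t b(t)q(t)$. Outside numerical examples, payoffs are scaled so that $|b(t)|\le1$.

A sampled unit of type $t$ yields an observation $o$ in a finite set $\mathcal O$ with known probability $W(o|t)$. In the **standard design**, each unit enters an observational study, a treated arm or a control arm, with probability $1/3$ each. The observation consists of the study and the values of the measured variables. We call the distribution $Wq$ of the observation the **table** of $q$.

An **assumption** is a nonempty closed set $\mathcal M$ of distributions on $\mathcal T$. Monotonicity, a causal diagram and a bound on the strength of confounding are examples. The tight lower bound on the benefit at a table $p\in W\mathcal M$ is

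$$L(p)=\min\{f(q):q\in\mathcal M,\ Wq=p\}.$$

By compactness, $L$ is lower semicontinuous.

A **population** consists of a distribution $P(z)$ on a countable set $\mathcal Z$ of segments and a distribution $q_z\in\mathcal M$ for each segment. We write $f(z)=f(q_z)$ and $p_z=Wq_z$. **Records** $(Z,O)$ are drawn independently with probability $P(z)p_z(o)$. The benefit of selecting $S\subseteq\mathcal Z$ and the optimal benefit are

$$v(S)=\sum_{z\in S}P(z)f(z),\qquad v^*=\sum_zP(z)f(z)^+ .$$

## 3 Motivating Example and Related Work

Take the benefit vector $(100,-60,0,-140)$ used by Li and Pearl [2022]. Let $x$ be a discount and $y$ a renewal. Suppose that the data, pooled over all customer profiles, are

$$P(x,y)=P(y_x)=\tfrac7{12},\qquad P(x',y)=P(y_{x'})=\tfrac5{12}.$$

The bounds of Tian and Pearl [2000] show that $7/12$ of the customers are compliers and $5/12$ are defiers. Selecting everyone therefore earns nothing. Without further assumptions, every profile could contain this same mixture.

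Now assume that the profile $Z$ blocks all confounding. The same data then force each profile to consist entirely of compliers or entirely of defiers (Section 8.4). The best selection earns $58.33$ per customer. A sample whose size does not depend on the number of profiles can establish nearly this amount. Yet that sample gives no clue about a profile it does not contain.

Differences between evaluating and finding a policy are known in particular models. Kong and Valiant [2018] and Kong, Valiant and Brunskill [2020] estimate optimal performance in linear models from about the square root of the sample needed for learning. Bastani, Bastani and Chen [2026] separate detecting an improving policy from producing one, for a restricted class of algorithms. Kallus [2022] and Ji, Lei and Spector [2023] turn learned predictors into valid counterfactual bounds. We study the reverse conversion.

The closest general results are those of Vadhan [2017] and Kothari and Livni [2018], who convert a test against random labels into a classifier. The latter use $O(n^3)$ examples for an $n$-example test at fixed accuracy. There the loss is observed and no causal assumption is present, so nothing corresponds to $\Gamma$.

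Our proofs use several earlier ideas. The learning step is a logarithmic form of the hybrid argument [Yao, 1982]. Improving a model with a distinguisher appears in [Trevisan et al., 2009; Vadhan and Zheng, 2013; Cao and Vempala, 2025]. Randomizing segments that do not recur follows Robins and Ritov [1997] and Lee and Barber [2021]. Collision statistics go back to Goldreich and Ron [2000].

## 4 Certifying and Selecting

Fix a level $\alpha\in(0,1/4]$. All procedures may be randomized.

**Definition 1 (Certifier).** A *certifier* $C$ maps $n$ records to a number in $[0,1]$. It is *valid* if $\Pr(C>v^*)\le\alpha$ in every population on $\mathcal Z$. It *certifies* $\ell$ in a population if $\Pr(C\ge\ell)\ge1/2$ there.

A certifier may use any prior guess about the segments, provided that it stays valid when the guess is wrong.

**Definition 2 (Price of selection).** $N(n,\varepsilon)$ is the least $N$ with the following property. For every $\mathcal Z$ and every valid $n$-record certifier, some procedure maps $N$ records to a set $S$ such that

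$$\mathbb E\,v(S)\ge\ell-\varepsilon$$

in every population and for every $\ell$ certified in that population. If there is no such $N$, then $N(n,\varepsilon)=\infty$.

A *decomposition* of a table $p\in\operatorname{conv}(W\mathcal M)$ is a finite mixture $p=\sum_i\lambda_iWq_i$ with all $q_i\in\mathcal M$.

**Definition 3 (Selection gap).** With minima taken over the decompositions of $p$, let

$$A(p)=\min\sum_i\lambda_if(q_i)^+,\qquad B(p)=\Big(\min\sum_i\lambda_if(q_i)\Big)^+ .$$

The *selection gap* is $\Gamma=\sup_p\,[A(p)-B(p)]$.

Thus $A(p)$ is what the pooled table proves about the best selection. $B(p)$ is what it guarantees to someone who must select everyone or no one. The convex hull of $\{(Wq,f(q),f(q)^+):q\in\mathcal M\}$ is compact. Hence the minima are attained and $A$ is lower semicontinuous. Clearly $\Gamma\ge0$.

## 5 Main Results

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\mathcal M,W,b,\alpha$ and $\varepsilon$. They do not depend on the segments, the population or the certifier. The theorems are proved in the appendix.

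### 5.1 The Benefit That Can Be Collected

**Theorem 4.** *For every assumption $\mathcal M$:*

*(a) If $0<\varepsilon<\Gamma$, then $N(n,\varepsilon)=\infty$ for all sufficiently large $n$.*

*(b) If $\varepsilon>\Gamma$, then $N(n,\varepsilon)=O(n^3)$.*

*(c) If $\varepsilon>\Gamma$ and $L$ is continuous on $W\mathcal M$, then $N(n,\varepsilon)=O(n^2)$.*

In particular, certified benefit can always be collected to arbitrary accuracy if and only if $A=B$. Although $\Gamma$ is defined by pooled data alone, it limits the loss for every certifier, however that certifier uses the segments.

### 5.2 Optimality of the Exponents

**Theorem 5.** *If $L$ takes both a positive and a negative value, then $N(n,\varepsilon)=\Omega(n^2)$ for all sufficiently small $\varepsilon>0$. Otherwise $N(n,\varepsilon)=0$.*

**Theorem 6.** *In the binary model with the standard design and benefit vector $(1,-1,-1,1)$, there is an assumption with $\Gamma=0$ and*

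$$N(n,1/16)=\Omega(n^3/\log^8n).$$

**Corollary 7.** *Suppose that $\{(Wq,f(q)):q\in\mathcal M\}$ is a convex polytope and $L$ takes both signs. Then $\Gamma=0$, and $N(n,\varepsilon)=\Theta(n^2)$ for all sufficiently small $\varepsilon>0$.*

*Proof.* By convexity, each decomposition has the same table and mean benefit as a single member of $\mathcal M$. Thus $A=B=L^+$. The lower envelope $L$ of a polytope is continuous, so Theorems 4(c) and 5 apply. □

The corollary covers the model of Li and Pearl [2019] for every benefit vector with entries of both signs. Nonbinary versions and monotonicity restrictions also give polytopes.

### 5.3 Causal Diagrams

Let $G$ be an acyclic diagram whose observed variables have finite ranges of at least two values. Its hidden variables are independent roots, and each observed variable has at least one hidden parent. The treatment $X$ and outcome $Y$ are binary, $X$ is an ancestor of $Y$, and $Y$ has no children.

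A type lists the response function of every observed variable [Balke and Pearl, 1997]. Let $\mathcal M_G$ be the closure of the set of type distributions that $G$ generates. Imposing $\mathcal M_G$ in each segment allows $Z$ to affect every mechanism. We use the standard design with all observed variables recorded.

**Theorem 8.** *Let $u>0$ be the largest entry of $(\beta,\gamma,\theta,\delta)$ and let $-w<0$ be the smallest. Consider the conditions:*

*(i) Some two observed variables are joined neither by an arrow nor by a common hidden parent.*

*(ii) Some child of $X$ shares no hidden parent with $X$.*

*If (i) or (ii) holds, then $\Gamma=uw/(u+w)$, which is the largest gap of any assumption with these payoffs.*

*If neither holds and every observed variable has exactly one hidden parent, then $\Gamma=0$ and $N(n,\varepsilon)=\Theta(n^2)$ for all sufficiently small $\varepsilon>0$.*

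The usual back-door and front-door diagrams satisfy (ii). The instrumental variable diagram satisfies (i).

## 6 Discussion

Every deterministic type belongs to $\mathcal M_G$, so the convex hull of $\mathcal M_G$ is the whole simplex. Consequently $B$ ignores all independence among the hidden variables of $G$. Such independence can raise what the pooled data prove, but it cannot raise what those data guarantee to a selection.

The gap in Theorem 8 does not depend on exact zeros in the data. Suppose that each configuration of the observed variables must have observational probability at least $c$ in every segment. Shrinking $\mathcal M$ can only increase $A$, and $A$ is lower semicontinuous. Perturbing the two types in Section 8.4 therefore shows that, under (i) or (ii), the gap tends to $uw/(u+w)$ as $c\to0$.

A nonconvex assumption can have zero gap. Take observational data alone, no confounding within segments, and the benefit vector $(1,0,0,-1)$. Every table is a mixture of tables of deterministic always-takers and never-takers, so $A=B=0$. Here $L$ is discontinuous where a treatment is never taken. Our results place the price between the orders $n^2$ and $n^3$, and we do not determine it further.

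The results concern worst-case sample size. We make no claim about running time or about the boundary case $\varepsilon=\Gamma$. Assumptions that link different segments, such as smoothness in $z$, are not covered.

## 7 Conclusion

For closed assumptions imposed within segments, the selection gap is exactly the worst-case part of a certified benefit that cannot be collected. The remainder costs at most a cubed sample size, or a squared one when the tight bound is continuous. A decision maker can therefore tell from the assumption, the design and the payoffs whether evidence of a profitable selection can always be turned into one.

## 8 Appendix

### 8.1 Proof of Theorem 4

Five lemmas are needed. The first serves the lower bounds.

**Lemma 9.** *Let $\mathcal Z=\{1,\dots,k\}\times I$ with $I$ finite and $P(i,a)=\omega_a/k$. For each group $i$, draw the tuple $(q_{i,a})_{a\in I}$ of members of $\mathcal M$ independently from one finitely supported law. Let $\bar f_a=\mathbb Ef(q_{i,a})$. Suppose that a valid $n$-record certifier certifies $\ell$ with probability at least $1-\rho$ over this draw. Then*

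$$\ell-\varepsilon-2\rho\le\sum_a\omega_a\bar f_a^{\,+}+N(n,\varepsilon)/k.$$

*Proof.* Assume that $N=N(n,\varepsilon)$ is finite, and take the procedure of Definition 2. Its benefit, averaged over the draw, is at least $\ell-\varepsilon-2\rho$. The groups appearing in its records contribute at most $N/k$. Given the records and the procedure's coins, every other group retains its original law. Those groups contribute at most $\sum_a\omega_a\bar f_a^{\,+}$ in expectation. □

The remaining lemmas serve the upper bounds. Fix a valid certifier $C$, a population, and $\eta\in(0,1/7]$.

Let $h^2(p,p')=\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$. We use the standard facts that $h$ is a metric, that it bounds total variation, and that $h^2$ is subadditive over products.

Define $\Delta$ in one of two ways.

- *General case:* $\Delta=10^{-4}/n$.
- *Continuous case:* choose $\Delta_0>0$ such that $h^2(p,p')\le\Delta_0$ implies $|L(p)-L(p')|\le\eta/2$ on $W\mathcal M$. Set $\Delta=\eta\Delta_0/2$.

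**Lemma 10.** *From $O(n^2+n^2/\Delta)$ records one can compute a number $\hat\ell$, a finite set $H\subseteq\mathcal Z$, and $\hat q_z\in\mathcal M$ for $z\in H$, such that the following all hold with probability at least $1-4\eta$:*

$$\Pr(C\ge\hat\ell)\ge0.4\text{ on fresh records, and }\hat\ell\ge\ell\text{ for every certified }\ell, \tag{1}$$

$$\sum_{z\notin H}P(z)^2\le\frac{\eta^2}{100n^2}, \tag{2}$$

$$P\{z\in H:f(\hat q_z)>f(z)\}\le\eta, \tag{3}$$

$$\sum_{z\in H}P(z)\,h^2(W\hat q_z,p_z)\le\Delta. \tag{4}$$

*Proof.* We show that each statement fails with probability at most $\eta$.

Run $C$ on $m=\lceil200\ln(2/\eta)\rceil$ independent batches. Let $\hat\ell$ be the largest number reached by at least $45\%$ of the outputs. An empirical distribution function has uniform error above $s$ with probability at most $2e^{-2ms^2}$ [Massart, 1990]. Taking $s=0.05$ gives (1).

Let $H$ contain the segments seen in $K=\lceil100n^2/\eta^3\rceil$ further records. The left side of (2) has expectation $\sum_zP(z)^2(1-P(z))^K\le1/K$. Markov's inequality gives (2).

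Next draw $K'=\lceil6|\mathcal O|K/(\eta^3\Delta)\rceil$ records. For $z\in H$, let $m_z$ be the number in segment $z$ and $\hat p_z$ their empirical table, chosen arbitrarily if $m_z=0$. Since $h^2$ is at most the chi-square divergence and at most 2,

$$\mathbb E[h^2(\hat p_z,p_z)\mid m_z]\le\eta^2\tau_z,\qquad\text{where }\ \tau_z=\frac{2|\mathcal O|}{\eta^2(m_z+1)}.$$

Let $d_z=\min_{q\in\mathcal M}h^2(Wq,\hat p_z)$. Choose $\hat q_z$ to minimize $f$ over

$$\{q\in\mathcal M:h^2(Wq,\hat p_z)\le\max(\tau_z,d_z)\}.$$

This set contains $q_z$ with probability at least $1-\eta^2$. The mass in (3) therefore has expectation at most $\eta^2$, which gives (3).

Finally, $d_z\le h^2(p_z,\hat p_z)$, so

$$h^2(W\hat q_z,p_z)\le2\tau_z+4h^2(\hat p_z,p_z).$$

The conditional mean of the right side is at most $3\tau_z$. For a binomial count, $P(z)\,\mathbb E[1/(m_z+1)]\le1/K'$. Hence the sum in (4) has expectation at most $6|\mathcal O|K/(\eta^2K')\le\eta\Delta$, which gives (4). □

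In Lemmas 11–13 we assume (1)–(4). Call a segment outside $H$ *light*. A **working model** $r$ has $r_z=\hat q_z$ on $H$ and $r_z\in\operatorname{conv}\mathcal M$ on light segments. Put

$$\Psi(r)=\sum_zP(z)f(r_z)^+ .$$

To **resample** a record $(z,o)$ means to replace $o$ by an independent draw from $Wr_z$ if $z$ is light, and to keep it otherwise.

**Lemma 11.** *If $\Psi(r)<\hat\ell-\Gamma-2\eta$, then $\Pr(C\ge\hat\ell)\le0.3$ on $n$ resampled records.*

*Proof.* For light $z$ we have $A(Wr_z)\le B(Wr_z)+\Gamma\le f(r_z)^++\Gamma$. Draw $Q_z\in\mathcal M$ from a decomposition attaining $A(Wr_z)$, independently over the light segments.

On $H$, take $Q_z=\hat q_z$ in the general case. In the continuous case, let $Q_z$ attain $L(p_z)$. By (4), the segments of $H$ with $h^2(W\hat q_z,p_z)>\Delta_0$ then have mass at most $\eta/2$. On the others, $f(Q_z)\le L(W\hat q_z)+\eta/2\le f(\hat q_z)+\eta/2$.

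In both cases, $P(z)$ and $(Q_z)$ form a random population satisfying the assumption. Its optimal benefit has mean at most $\Psi(r)+\Gamma+\eta<\hat\ell-\eta$. By (2), its variance is at most $\eta^2/100$. It is therefore below $\hat\ell$ with probability at least $0.99$. Validity gives $\Pr(C\ge\hat\ell)\le\alpha+0.01$ on records from this random population.

By (2), a light segment occurs twice among $n$ records with probability at most $0.01$. Given a sequence of segments without such a repetition, the observations are independent after averaging over $(Q_z)$, and the light ones have laws $Wr_z$.

On $H$, the observations have their true laws in the continuous case. In the general case, (4) shows that restoring the true laws changes the distribution of $n$ independent records by at most $\sqrt{n\Delta}=0.01$ in total variation. The total is at most $\alpha+0.03\le0.3$. □

Delete the types that have probability zero throughout $\mathcal M$. For a strictly positive distribution $s$, let $\Pi s$ minimize $\mathrm{KL}(\cdot\,\|s)$ over $\operatorname{conv}\mathcal M$. The projection inequality [Csiszár, 1975] gives

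$$\mathrm{KL}(q\|\Pi s)\le\mathrm{KL}(q\|s)\qquad\text{for all }q\in\operatorname{conv}\mathcal M.$$

Since $\operatorname{conv}\mathcal M$ has a strictly positive member, $\Pi s$ is strictly positive.

From now on, $r_z$ is strictly positive on light segments. To **reweight** it by a positive function $g(t)$ means to multiply by $g$, normalize, and apply $\Pi$. This decreases $\mathrm{KL}(q_z\|r_z)$ by at least

$$\sum_tq_z(t)\ln g(t)-\ln\sum_tr_z(t)g(t), \tag{5}$$

where a negative decrease means an increase. We track the potential

$$\Phi(r)=\sum_{z\notin H}P(z)\,\mathrm{KL}(q_z\|r_z)\ge0.$$

**Lemma 12 (Learning step).** *There is an update using $n$ fresh records that decreases $\Phi$ by at least $1/(400n)$ in expectation whenever $\Psi(r)<\hat\ell-\Gamma-2\eta$.*

*Proof.* For a list $D$ of $n$ records, let $\phi(D)$ be the probability that $C(D)\ge\hat\ell$. Put $\psi=1+(\phi-0.3)/20$.

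Draw fresh records $(Z_i,O_i)_{i\le n}$. Let $\psi_j$ be the average of $\psi$ over resampling records $j+1,\dots,n$. By (1) and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,

$$\mathbb E\ln\psi_n\ge\frac{0.1}{20}-\frac1{400}=\frac1{400}.$$

By Lemma 11 and Jensen's inequality, $\mathbb E\ln\psi_0\le\ln\mathbb E\psi_0\le0$.

Choose $j$ uniformly from $\{1,\dots,n\}$. Let $F_j(z,o)$ be the value of $\psi_j$ when record $j$ is replaced by $(z,o)$. Reweight each light $r_z$ by $g(t)=\sum_oW(o|t)F_j(z,o)$. By (5) and concavity of the logarithm, $\Phi$ decreases by at least

$$\sum_{z\notin H}\sum_oP(z)p_z(o)\ln\frac{F_j(z,o)}{\sum_{o'}(Wr_z)(o')F_j(z,o')}. \tag{6}$$

Record $j$ is independent of the function $F_j$. If $Z_j$ is light, the ratio in (6) at $(Z_j,O_j)$ equals $\psi_j/\psi_{j-1}$. If $Z_j\in H$, then $\psi_j=\psi_{j-1}$. So for fixed $j$, the expectation of (6) is $\mathbb E\ln(\psi_j/\psi_{j-1})$. Averaging over $j$ gives $(\mathbb E\ln\psi_n-\mathbb E\ln\psi_0)/n\ge1/(400n)$. □

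**Lemma 13 (Selection step).** *Let $S=\{z:f(r_z)>0\}$. Reweight $r_z$ by $1-\eta b(t)$ for every light $z\in S$. Then $\Phi$ decreases by at least*

$$\max\{\,\eta(\Psi(r)-v(S)-3\eta),\ -2\eta\,\}.$$

*Proof.* By (5), the decrease is at least

$$\eta\sum_{z\in S\setminus H}P(z)[f(r_z)-f(z)]-\eta^2.$$

This is at least $-2\eta$, because $f(r_z)>0$ on $S$. The same sum over all of $S$ equals $\Psi(r)-v(S)$. By (3), the part over $S\cap H$ is at most $2\eta$. □

We can now prove the theorem.

*Proof of (a).* Choose $p$ and $\ell$ with $B(p)+\varepsilon<\ell<A(p)$. By lower semicontinuity, there is $s>0$ such that $A(p')\ge\ell$ whenever $\|p'-p\|_1\le s$. Let $C$ output $\ell$ if the empirical distribution of the observations is within $s/2$ of $p$, and $0$ otherwise.

For large $n$, this empirical distribution is within $s/4$ of the pooled table $\bar p=\sum_zP(z)p_z$ with probability at least $1-\alpha$, in every population. Also $v^*\ge A(\bar p)$, because the compact convex hull in Section 4 contains countable mixtures. If $v^*<\ell$, then $\|\bar p-p\|_1>s$. Hence $C$ is valid.

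Take $k$ equally likely segments. Draw their type distributions independently from a decomposition of $p$ with the least mean benefit. As $k\to\infty$, $C$ certifies $\ell$ with probability tending to one over the draw. If $N(n,\varepsilon)$ were finite, Lemma 9 would give $\ell-\varepsilon\le B(p)$, a contradiction. □

*Proof of (b) and (c).* Take $\eta=\min\{1/7,(\varepsilon-\Gamma)/26\}$ and apply Lemma 10. Initialize each light $r_z$ to the projection of the uniform distribution. Then $\Phi\le\Phi_0:=1+\ln|\mathcal T|$. Set

$$J=\lceil\Phi_0/\eta^2\rceil,\qquad R=\lceil400n(\Phi_0+2\eta J)/\eta\rceil.$$

Repeat the following round until $J$ selection steps or $R$ learning steps have been made.

1. Estimate $\Psi(r)$ by averaging $f(r_Z)^+$ over $\lceil\ln(2(J+R)/\eta)/(2\eta^2)\rceil$ fresh records.
2. If the estimate is at least $\hat\ell-\Gamma-3\eta$, make a selection step and store its set. Otherwise make a learning step.

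If $J$ sets were stored, output one uniformly at random. Otherwise output the empty set. There are $O(n)$ rounds, each using $O(n)$ records. With Lemma 10, the total is $O(n^3)$ in the general case and $O(n^2)$ in the continuous case.

Condition on an outcome of Lemma 10 satisfying (1)–(4). Let $\ell\in[0,1]$ be certified and put $\ell'=\ell-\Gamma$. By Hoeffding's inequality, the probability that some estimate errs by more than $\eta$ is at most $\eta$. For the analysis, stop at the first such error. Let $S_1,\dots,S_{J'}$ be the sets stored and $R'$ the number of learning steps made before stopping.

Each of these learning steps satisfies the hypothesis of Lemma 12. Each of these selection steps has $\Psi(r)\ge\ell'-4\eta$. The number of rounds is bounded and $\Phi$ stays nonnegative. Summing the conditional expected decreases, with each bound of Lemma 13 in turn, gives

$$\frac{\mathbb ER'}{400n}-2\eta J\le\Phi_0, \tag{7}$$

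$$\eta\,\mathbb E\sum_{i\le J'}\big(\ell'-7\eta-v(S_i)\big)\le\Phi_0. \tag{8}$$

By (7), $\Pr(R'=R)\le\eta$. So the event $\mathcal E=\{J'=J\}$ has probability at least $1-2\eta$. Each summand in (8) is at least $-3$. For the output $S$, it follows that

$$\mathbb E\big[\mathbf 1_{\mathcal E}(\ell'-7\eta-v(S))\big]\le\frac{\Phi_0}{\eta J}+6\eta\le7\eta.$$

We always have $\ell'-v(S)\le2$. The complement of $\mathcal E$ therefore adds at most $4\eta$, and failure in Lemma 10 adds at most $8\eta$. Altogether,

$$\mathbb E\,v(S)\ge\ell-\Gamma-26\eta\ge\ell-\varepsilon.\qquad\square$$

### 8.2 Proof of Theorem 5

Suppose first that $L(p_0)<0<L(p_1)$. Let $e_0,e_1\in W\mathcal M$ be at maximal Euclidean distance.

A group of two segments is described by a point $(\omega,p,p')$ of the compact set $[0,1]\times W\mathcal M\times W\mathcal M$. It determines a probability vector $d=(\omega p,(1-\omega)p')$ on $\{1,2\}\times\mathcal O$. For a distribution $\mu$ of such points, define

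$$M(\mu)=\mathbb E_\mu[dd^{\top}],\qquad U(\mu)=\mathbb E_\mu[\omega L(p)^++(1-\omega)L(p')^+].$$

Let $\mu^*$ be uniform on $(1/2,e_0,p_0)$ and $(1/2,e_1,p_1)$. Matrix norms below are entrywise.

**Lemma 14.** *For every $\zeta>0$ there is $\tau>0$ such that $\|M(\mu)-M(\mu^*)\|_1\le\tau$ implies $U(\mu)\ge U(\mu^*)-\zeta$.*

*Proof.* The set of distributions $\mu$ is weakly compact, $M$ is continuous, and $U$ is lower semicontinuous. It therefore suffices to show that $M(\mu)=M(\mu^*)$ forces $\mu=\mu^*$.

The row sums of $M$ give the mean of $d$, so the two distributions have the same mean and the same rank-one covariance. Let $d_0,d_1$ be the two values of $d$ under $\mu^*$. Under $\mu$, almost surely $d=d_0+\sigma(d_1-d_0)$, where $\mathbb E\sigma=\mathbb E\sigma^2=1/2$. Thus $\omega=1/2$ and $e_0+\sigma(e_1-e_0)\in W\mathcal M$. Maximality of the distance gives $0\le\sigma\le1$. Since $\mathbb E[\sigma(1-\sigma)]=0$, the variable $\sigma$ is uniform on $\{0,1\}$. □

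*Proof of the theorem.* Put $\zeta=\min\{L(p_1),-L(p_0)\}/16$ and $\ell=U(\mu^*)-\zeta$. Take $\mathcal Z=\{1,\dots,k\}\times\{1,2\}$ with $k=\lfloor cn^2\rfloor$. We will choose a small $\xi>0$ and then a small $c>0$.

In an arbitrary population, let group $i$ have mass $m_i$ and vector $d_i$. Let $\mu$ be the resulting distribution of groups, so that $v^*\ge U(\mu)$. Put

$$T=\sum_im_i^2d_id_i^{\top},\qquad s=\sum_im_i^2\ge1/k,\qquad\chi=ks-1.$$

Since $\chi=k^{-1}\sum_i(km_i-1)^2$,

$$\|kT-M(\mu)\|_1\le\sum_im_i|km_i-1|\le\chi+\sqrt\chi. \tag{9}$$

Estimate each entry of $T$ by the fraction of ordered pairs of distinct records that lie in the same group and show the corresponding positions and observations. This is an unbiased U-statistic. Its symmetrized kernel lies between zero and the indicator of a common group, so its variance is at most

$$\frac4n\sum_im_i^3+\frac{4s}{n^2}\le\frac{4s^{3/2}}n+\frac{4s}{n^2}\le4(\sqrt c+c)s^2.$$

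For small $c$, the estimate therefore satisfies $\|\hat T-T\|_1\le\xi s$ with probability at least $1-\alpha$.

Let $C$ output $\ell$ if $\|k\hat T-M(\mu^*)\|_1\le2\xi$, and $0$ otherwise. Suppose that the estimate is accurate and $C$ outputs $\ell$. Then $\|kT-M(\mu^*)\|_1\le2\xi+\xi ks$. Summing the entries gives $\chi\le3\xi/(1-\xi)$. For small $\xi$, (9) and Lemma 14 now give $v^*\ge\ell$. Thus $C$ is valid.

Next give all segments equal mass. Draw each group independently from $\mu^*$, using type distributions that attain $L$. Here $ks=1$ and $kT=M(\mu)$. With probability tending to one, $\|M(\mu)-M(\mu^*)\|_1\le\xi$, and then $C$ certifies $\ell$. The sum in Lemma 9 is

$$\tfrac14\big(L(e_0)+L(e_1)\big)^++\tfrac14\big(L(p_0)+L(p_1)\big)^+\le U(\mu^*)-4\zeta.$$

For $\varepsilon\le\zeta$ and large $n$, Lemma 9 gives $N(n,\varepsilon)\ge\zeta k=\Omega(n^2)$.

Two cases remain. If $L\ge0$, selecting everyone earns $v^*$, and validity prevents any larger value from being certified. If $L\le0$, every population has the same record distribution as one with $v^*=0$. No positive value is then certified, and selecting no one suffices. □

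### 8.3 Proof of Theorem 6

We use the identity testing theorem [Valiant and Valiant, 2017]. For any known distribution on $m$ points, there is a test on $O(\sqrt m/\tau^2)$ samples that accepts this distribution and rejects every distribution at $\ell_1$ distance at least $\tau$, each with probability at least $1-\alpha$.

*Proof.* Let every unit naturally take $x'$. For $a,e\in[0,1]$, define $q^\pm(a,e)$ by

$$P(y_{x'})=\tfrac12+\tfrac a8,\qquad P(y_x)=\tfrac12+\tfrac e8,\qquad P(\text{complier or defier})=\tfrac12\pm\tfrac14.$$

These equations determine nonnegative probabilities for the four response types, and $f(q^\pm)=\pm1/2$. Take the closed set

$$\mathcal M=\{q^+(a,0):0\le a\le1\}\ \cup\ \{q^-(1/j,2^{-j}):j\ge1\}\ \cup\ \{q^-(0,0),q^-(1,0)\}.$$

The table of $q^+(a,0)$ is a mixture of the tables of the last two members. Hence $A=0$ and $\Gamma=0$.

For large $n$, let $j\ge2$ be the largest integer with $n4^{-j}\ge10^5/\alpha$. Put $\kappa=2^{-j}$ and $k=\lfloor cn^2/j^8\rfloor$, where $c>0$ is a small constant. A *target population* has $k$ equally likely segments, each with distribution $q^+(1/j,0)$ or $q^-(1/j,\kappa)$.

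*The certifier.* It outputs $1/8$ if both of the following tests pass, and $0$ otherwise. Outcomes are coded as $y=1$ and $y'=0$.

First, map each control-arm record to $(Z,Y)$ and every other record to one extra symbol. All target populations give the same distribution on these $2k+1$ points. Test identity to it with $\tau=1/(384j^2)$. For small $c$, the $n$ records suffice.

Second, let $\hat e$ be the sample average of $24(Y-\frac12)\mathbf 1\{\text{treated arm}\}$, and require $\hat e\le0.55\kappa$. If segment $z$ has parameters $(a_z,e_z)$, then $\hat e$ has mean $\bar e=\sum_zP(z)e_z$ and variance at most $144/n$. Thus $|\hat e-\bar e|\le0.04\kappa$ with probability at least $1-\alpha$.

*Validity.* Suppose that $v^*<1/8$. The negative segments then have mass above $3/4$. If those with distribution $q^-(1/j,\kappa)$ have mass above $5/8$, then $\bar e>0.625\kappa$. The second test passes with probability at most $\alpha$.

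Otherwise, segments of mass at least $1/8$ have $|a_z-1/j|\ge1/(2j^2)$. Let $\nu$ be the distribution in the first test, and put $\pi=\frac12+\frac1{8j}$. Then

$$\sum_z\big|(1-\pi)\nu(z,1)-\pi\nu(z,0)\big|=\frac1{24}\sum_zP(z)\,|a_z-1/j|\ge\tau.$$

Each linear form on the left vanishes at the target distribution and has coefficients of absolute value at most one. So $\nu$ is at distance at least $\tau$ from the target. The first test passes with probability at most $\alpha$.

*Selection.* Draw a target population using independent fair signs. With probability tending to one, at most $51\%$ of its segments are negative. Both tests then pass with probability at least $1-2\alpha\ge1/2$, so $1/8$ is certified. A procedure with loss $1/16$ must therefore have average benefit at least $1/16-o(1)$.

Fix all signs except that of $z$. The two resulting laws of $N$ records have divergence at most

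$$\frac N{3k}\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\tfrac\kappa8)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le\frac{N\kappa^2}{48k}.$$

By Pinsker's inequality, the two probabilities of selecting $z$ differ by at most $\sqrt{N\kappa^2/(96k)}$. Summing over segments, the average benefit is at most one quarter of this quantity. For $N\le k/\kappa^2$, it is below $1/32$. Hence

$$N(n,1/16)>k/\kappa^2=\Omega(n^3/\log^8n).\qquad\square$$

### 8.4 Proof of Theorem 8

*Proof.* On $[-w,u]$ we have $a^+\le u(a+w)/(u+w)$. Apply this to a decomposition of $p$ with the least mean benefit $m$. For every assumption,

$$A(p)-B(p)\le\frac{u(m+w)}{u+w}-m^+\le\frac{uw}{u+w}.$$

**Case 1: (i) or (ii) holds.** We can choose *witnesses* in one of two ways:

- two variables other than $X$, joined neither by an arrow nor by a hidden parent; or
- one variable other than $X$ that is not a parent of $X$ and shares no hidden parent with it.

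Code two values of every variable as $0$ and $1$. Let $r^1$ and $r^0$ be response types with payoffs $u$ and $-w$, and write $r^s(x)$ for the outcome under treatment $x$. Label the treatments so that $r^0(0)\ne r^1(0)$.

Let $c^s$ be the following configuration of the variables other than $X$. The outcome is $r^s(0)$, each witness other than $Y$ equals $s$, and all remaining variables equal $0$.

There is a deterministic type $t^s$ with natural treatment $s$, configuration $c^s$ under $do(X=0)$, and response type $r^s$. If $r^s$ is constant, use constant mechanisms. Otherwise fix a directed path from $X$ to $Y$. Let each later variable on the path flip its value exactly when its predecessor differs from its value under $do(X=0)$. Keep the other mechanisms constant.

Mix $t^1$ and $t^0$ with weights $\pi=w/(u+w)$ and $1-\pi$, and call the resulting table $p$. This mixture has mean benefit zero, so $B(p)=0$.

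Consider a component of positive weight in any decomposition of $p$. Its table is supported on the support of $p$. For this component, put

$$\omega=P(X=1),\qquad\sigma=P(c^1\text{ under }do(X=0)),\qquad\sigma'=P(Y_1=r^1(1)).$$

In the observational study, $X=0$ occurs only with $c^0$, and $X=1$ only with $Y=r^1(1)$. Consistency gives $\sigma\le\omega\le\sigma'$. Both $\sigma$ and $\omega$ average to $\pi$ over the components, so $\sigma=\omega$ in each. Likewise $\sigma'=\omega$ if $r^0(1)\ne r^1(1)$, and otherwise $\sigma'=1$.

We claim that $\omega\in\{0,1\}$. In $\mathcal M_G$, two variables without a common hidden parent have independent response functions. Under $do(X=0)$, the observed parents of each witness are almost surely constant, since they include neither $Y$ nor another witness.

- With two witnesses, their values under $do(X=0)$ are therefore independent. Each determines whether $c^1$ occurs, so $\sigma=\sigma^2$.
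- With one witness, the observed parents of $X$ are also constant, because they are unaffected by the intervention and include neither the witness nor $Y$. The events $\{X=0\}$ and $\{c^1\text{ under }do(X=0)\}$ are then independent. They are also disjoint, so $(1-\omega)\sigma=0$.

This proves the claim. Each component has response type $r^\omega$ almost surely, and those with $\omega=1$ have total weight $\pi$. Hence $A(p)=\pi u=uw/(u+w)$.

**Case 2: neither condition holds, and each variable has one hidden parent.** Any two variables with different hidden parents are joined by an arrow. Every descendant of $X$ shares the hidden parent of $X$, since otherwise it would be a child satisfying (ii).

Choose a topological order that begins with all the nondescendants $V_1,\dots,V_m$ of $X$. Let $\mathbf R$ list the response functions of $X$ and its descendants. Fix any distribution $q$ on $\mathcal T$, and construct a model of $G$ as follows.

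For every history $v_{<i}$, let the hidden parent of $V_i$ hold a draw from $q(V_i|v_{<i})$. For every $v_{\le m}$, let the hidden parent of $X$ hold a draw from $q(\mathbf R|v_{\le m})$. All draws are independent, and laws conditional on null histories are arbitrary.

Each observed variable can recover the values of all earlier $V_i$. Those with a different hidden parent are among its observed parents. Those with the same hidden parent can be read recursively from the stored draws. Let each variable use the draw indexed by the recovered history.

This model reproduces the law of $(V_1,\dots,V_m,\mathbf R)$ under $q$, with $\mathbf R$ now the draw in use. That law determines both $Wq$ and $f(q)$. So the image of $\mathcal M_G$ under $q\mapsto(Wq,f(q))$ equals the image of the whole simplex, which is a convex polytope.

Finally, the table of a deterministic type determines its response type. Thus $L$ takes the values $u$ and $-w$, and Corollary 7 applies. □
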